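\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}

\title{A direct construction of the quadrature surface\\ of a segment in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Barkatou's criterion: the quadrature surface problem with constant density $a$ on a segment and boundary gradient $k$ is solvable exactly when $a>2k$. The solution is written down from a single harmonic function on a strip with a circular hole, and the formula shows that it is symmetric, convex and bounded by an analytic curve. By completing a square, we then identify it with the minimizer of the associated shape functional.
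\end{abstract}

{\small\noindent\textbf{Keywords:} Argument principle, Hodograph, Maximum principle, Quadrature surface.}

\section{Introduction}

Fix $a>0$ and $k>0$. Let $C=[-1,1]\times\{0\}$ and let $\delta_C$ be length measure on $C$. The quadrature surface problem $QS(a\delta_C,k)$ asks for a bounded open set $\Omega\supset C$ in the plane and a function $u$ with
\begin{equation}\label{QS}
\left\{
\begin{array}{rl}
-\Delta u=a\delta_C & \text{in }\Omega,\\
u=0 & \text{on }\partial\Omega,\\
|\nabla u|=k & \text{on }\partial\Omega.
\end{array}
\right.
\end{equation}

For general positive sources, Shahgholian \cite{sh} proved that the inner normals of a smooth solution meet the convex hull of the support, and Gustafsson and Shahgholian \cite{gs} developed a variational existence theory. For the segment, the sufficient conditions $a>24\pi k$ from \cite{gs} and $a>3.92k$ from \cite{bk} are recalled in \cite{ba3}.

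Barkatou \cite{ba1,ba3} works in the class $\mathcal O_C$ of bounded open sets $\omega$ with the following properties, written here for the segment:
\begin{enumerate}
\item[(N1)] the interior of $C$ lies in $\omega$;
\item[(N2)] the boundary of $\omega$ is Lipschitz away from $C$;
\item[(N3)] every inner normal ray issued from $\partial\omega\setminus C$ meets $C$;
\item[(N4)] every vertical line through a point of $C$ meets $\omega$ in a connected set.
\end{enumerate}
On this class he minimizes
\[
J(\omega)=\int_\omega|\nabla u_\omega|^2-2a\int_C u_\omega+k^2|\omega|,
\]
where $u_\omega\in H^1_0(\omega)$, extended by zero, solves $-\Delta u_\omega=a\delta_C$ in $\omega$. The main theorems of \cite{ba3} state that \eqref{QS} is solvable if and only if $a>2k$, and that, under further hypotheses, a minimizer of $J$ is a symmetric solution with analytic boundary.

The argument of \cite{ba3} combines two nested shape optimization problems, domain derivatives, continuous Steiner symmetrization and free boundary regularity. Its existence part assumes that the minimizers are $C^2$, and passes through an assertion that fails when $a\le\pi k$ (Remark \ref{r:disc}). Nor can one appeal to the general criterion $\int_C f>k|\partial C|$ of \cite{ba2}: Barkatou, Khatmi and El Morsalani \cite{bke} have since given a counterexample to it in $\R^3$.

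Our aim is to prove both theorems by writing the solution down. We take the complex gradient $w=u_x-iu_y$ as the independent variable. It should satisfy $|w|=k$ on $\partial\Omega$, and $\Im w=\pm a/2$ on the two sides of $C$. This suggests that $w$ ranges over a strip of width $a$ with a disc of radius $k$ removed, and \emph{the disc fits inside the strip exactly when $a>2k$}. If $h$ is the capacity potential of this region, we show that
\begin{equation}\label{formula}
x+iy=c\int(\partial_w h)^2\,dw,\qquad u=c\,\Re\int w\,(\partial_w h)^2\,dw
\end{equation}
solves \eqref{QS} for a suitable $c>0$. The verification needs only textbook facts about harmonic functions and the argument principle.

The choice of $w$ as variable is the classical hodograph method of Helmholtz and Kirchhoff for free streamlines; see \cite{bz}. Conformal maps whose derivative is a square also occur in the work of Shapiro and Ullemar \cite{su} and Gustafsson \cite{gu} on arc-length quadrature identities with point sources. We do not know an earlier occurrence of \eqref{formula}. No result of the works cited is used in our proofs.

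Section 2 constructs the conformal map. Section 3 deduces the criterion, with symmetry and analyticity (Theorem \ref{t:main}), and then treats the minimization of $J$ (Theorem \ref{t:min}).

\section{Preliminary results}

We identify $\R^2$ with $\mathbb C$, and write $A^+$ for the part of a set $A$ in the open upper half-plane. We use the argument principle in the following classical form.

\begin{lemma}[Darboux--Picard]\label{l:dp}
Let $A$ be a bounded Jordan domain. Let $\Phi$ be continuous on $\overline A$, holomorphic in $A$ and injective on $\partial A$. Then $\Phi$ is a homeomorphism of $\overline A$ onto the closed region bounded by the Jordan curve $\Phi(\partial A)$.
\end{lemma}

In the rest of this section $a>2k$. We write $w=p+iq$ and set
\[
D=\{|w|>k,\ |q|<a/2\},\qquad S=\{|w|=k\},\qquad L_\pm=\{q=\pm a/2\}.
\]
Thus $D$ is doubly connected and $\partial D$ is the disjoint union of $S$, $L_+$ and $L_-$. The two ends $p\to\pm\infty$ of $D$ are denoted by $\pm\infty$.

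\begin{lemma}\label{l:G}
There is a function $G$, holomorphic near $\overline D$, such that
\begin{enumerate}
\item[(i)] $G(-w)=G(w)$ and $G(\bar w)=\overline{G(w)}$;
\item[(ii)] $w^2G>0$ on $S$, \ $G<0$ on $L_\pm$, \ and $G\ge0$ on $D\cap\R$;
\item[(iii)] $G=O(e^{-2|p|/a})$ on $\overline D$, and $\int_\R G(p+ia/2)\,dp=-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be the harmonic function in $D$ equal to $1$ on $S$, and to $0$ on $L_\pm$ and at infinity. This Dirichlet problem is uniquely solvable, because $w\mapsto1/w$ takes $D$ to a bounded domain with an exterior disc at every boundary point. By uniqueness, $h$ is even in $p$ and in $q$. By Schwarz reflection, it extends harmonically across $\partial D$. Put
\[
G=c\,(h_p-ih_q)^2,\qquad c>0.
\]
This function is holomorphic and satisfies (i).

By Hopf's lemma, $\nabla h$ is a nonzero normal vector at every point of $\partial D$. Hence $w^2G=ck^2|\nabla h|^2>0$ on $S$, and $G=-ch_q^2<0$ on $L_\pm$. On the real axis $h_q=0$, so $G\ge0$. This proves (ii).

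The two harmonic functions $2e^{\pm p/a}\cos(q/a)$ are positive on $\overline D$, and on $S$ they exceed $2e^{-1/2}\cos\frac12>1$. The maximum principle gives $0\le h\le2e^{-|p|/a}$. After odd reflection in $L_\pm$, the interior gradient estimate on discs of radius $a$ gives $|\nabla h|=O(e^{-|p|/a})$ on $\overline D$. So the integral in (iii) is finite and negative, and we choose $c$ to make it $-2$.
\end{proof}

\begin{proposition}\label{p:F}
The function $G$ has an odd primitive $F$, with $F(\bar w)=\overline{F(w)}$ and $F(\pm\infty)=\mp1$. Moreover:
\begin{enumerate}
\item[(a)] $F(S)$ is an analytic curve of positive curvature. It bounds a convex domain $\Omega$ which contains $C$ and is symmetric about both axes.
\item[(b)] $F$ maps $D$ conformally onto $\Omega\setminus C$. It is a homeomorphism of $\overline{D^+}\cup\{\pm\infty\}$ onto $\overline{\Omega^+}$, and takes $L_+$ onto $(-1,1)$.
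\end{enumerate}
\end{proposition}

\begin{proof}
Since $G$ is even, $\int_SG\,dw=0$, so $G$ has a primitive $F$ near $\overline D$. The sum $F(w)+F(-w)$ is constant, and we choose the unique primitive for which it vanishes. By (i), $\overline{F(\bar w)}$ is also an odd primitive, so it equals $F(w)$. By (iii), $F$ has limits at the two ends, uniform in $q$ and independent of $q$. They are opposite and $F(+\infty)-F(-\infty)=-2$, so $F(\pm\infty)=\mp1$. We now follow $F$ along the boundary of $D^+$, using the three signs in (ii).

\emph{The line.} Along $L_+$, the function $F$ is real and decreases strictly from $1$ to $-1$.

\emph{The real axis.} On $[k,+\infty)$, the function $F$ is real and nondecreasing, hence strictly increasing because $G\not\equiv0$ is analytic. It therefore maps $[k,+\infty)$ onto $[-\ell,-1)$ for some $\ell>1$. Being odd, it maps $(-\infty,-k]$ onto $(1,\ell]$.

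\emph{The circle.} The closed analytic curve $\gamma(\theta)=F(ke^{i\theta})$ satisfies
\[
\gamma'(\theta)=i\rho(\theta)e^{-i\theta},\qquad \rho(\theta)=k|G(ke^{i\theta})|>0.
\]
For each $\alpha$, the periodic function $\Re(e^{i\alpha}\gamma(\theta))$ has derivative $\rho(\theta)\sin(\theta-\alpha)$, so it attains its minimum only at $\theta=\alpha$ modulo $2\pi$. Thus $\gamma$ is simple and lies on one side of each of its tangents, which it touches only once. It bounds a strictly convex domain $\Omega$, and its curvature is $1/\rho$. The symmetries of $F$ make $\Omega$ symmetric about both axes. Since $\gamma(0)=-\ell$ and $\gamma(\pi)=\ell$, we have $\Omega\cap\R=(-\ell,\ell)\supset C$. This proves (a).

As $\Im\gamma'(0)>0$, the upper half of $S$ goes to the upper half of $\partial\Omega$. Altogether, $F$ maps $\partial D^+\cup\{\pm\infty\}$ bijectively onto the boundary of $\Omega^+$. In the variable $\tanh(w/a)$, the set $\overline{D^+}\cup\{\pm\infty\}$ is the closure of a bounded Jordan domain, so Lemma \ref{l:dp} gives the homeomorphism in (b). By symmetry, $F$ maps the lower half of $D$ bijectively onto the lower half of $\Omega$. Finally, it maps $D\cap\R$ bijectively onto $(-\ell,\ell)\setminus C$. This proves (b).
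\end{proof}

\section{Main results}

As in \cite{ba3}, the boundary conditions in \eqref{QS} may be read in the sense of traces, with $\Omega$ Lipschitz and $u$ of class $H^2$ near $\partial\Omega$. They may also be read as limits, $u\to0$ and $|\nabla u|\to k$ at $\partial\Omega$, with no assumption on the boundary. The following theorem holds with either reading.

\begin{theorem}\label{t:main}
The problem $QS(a\delta_C,k)$ has a solution if and only if $a>2k$. In that case the domain $\Omega$ of Proposition \ref{p:F} is a classical solution. It is strictly convex, symmetric about both axes, and has analytic boundary.
\end{theorem}

The second theorem contains Theorem 3.2 of \cite{ba3}. The hypotheses made there on circular arcs in the boundary and on $H^2$ regularity are not needed.

\begin{theorem}\label{t:min}
Let $a>2k$. The domain $\Omega$ of Proposition \ref{p:F} minimizes $J$ among all bounded open sets. It belongs to $\mathcal O_C$ and is the only minimizer in that class. In particular, every minimizer of $J$ on $\mathcal O_C$ is a symmetric classical solution with analytic boundary.
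\end{theorem}

\subsection{Proof of Theorem \ref{t:main}}

We treat the two implications separately. Necessity is the usual flux computation, which is also the argument of \cite{ba3}.

\begin{proposition}\label{p:nec}
If $QS(a\delta_C,k)$ has a solution $(\Omega,u)$, then $a>2k$.
\end{proposition}

\begin{proof}
Choose $b>1$ with $[-b,b]\subset\Omega$. The parts of $\partial\Omega$ above and below the real axis both have projections covering $[-b,b]$, so $|\partial\Omega|\ge4b$. Since $u\ge0$, in the first reading the outer normal derivative of $u$ is $-k$ almost everywhere, and Green's formula gives
\begin{equation}\label{flux}
2a=k|\partial\Omega|\ge4kb>4k.
\end{equation}
In the second reading, argue on $\{u>\varepsilon\}$ instead. For small $\varepsilon$ this set contains $[-b,b]$, and $|\nabla u|=k+o(1)$ on its boundary, which is therefore smooth. Hence $2a\ge4b(k-o(1))$, and we let $\varepsilon\to0$.
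\end{proof}

\begin{proposition}\label{p:suf}
Let $a>2k$, and let $F$ and $\Omega$ be as in Proposition \ref{p:F}. Then \eqref{QS} has a solution $u\in H^1_0(\Omega)\cap C(\overline\Omega)$ which is even in $y$ and extends harmonically across $\partial\Omega$. It satisfies $|\nabla u|>k$ in $\Omega\setminus C$.
\end{proposition}

\begin{proof}
Put
\[
U(w)=\Re\int_k^w\zeta\,G(\zeta)\,d\zeta .
\]
Along $S$, the form $\zeta G\,d\zeta=i\zeta^2G\,d\theta$ is purely imaginary by (ii). Hence $U$ is single-valued on $\overline D$ and vanishes on $S$. It is even in $q$ by (i), and has finite limits at both ends by (iii). By Proposition \ref{p:F}(b), the function $u=U\circ F^{-1}$ is harmonic in $\Omega\setminus C$, is even in $y$, and extends continuously to $\overline\Omega$ with $u=0$ on $\partial\Omega$. Since $F'=G$, the chain rule gives
\begin{equation}\label{hod}
u_x-iu_y=w\qquad\text{at the point }F(w).
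\end{equation}
In particular $|\nabla u|>k$ in $\Omega\setminus C$.

As $F'\ne0$ on $S$, the function $u$ extends harmonically across $\partial\Omega$, and there $|\nabla u|=k$ by \eqref{hod}. As $F'\ne0$ on $L_\pm$, it is smooth up to $(-1,1)$ from each side, and \eqref{hod} gives $u_y(x,0^\pm)=\mp a/2$. Thus $-\Delta u=a\delta_C$ in $\Omega\setminus\{\pm1\}$.

To deal with the endpoints, let $V(z)=-\frac a{2\pi}\int_{-1}^1\log|z-t|\,dt$. This potential is continuous, lies in $H^1_{\rm loc}$ and satisfies $-\Delta V=a\delta_C$. The difference $u-V$ is continuous in $\Omega$ and harmonic off two points, hence harmonic in $\Omega$. So $-\Delta u=a\delta_C$ in all of $\Omega$, and $u\in H^1_0(\Omega)$.
\end{proof}

Together with Proposition \ref{p:F}(a), this proves Theorem \ref{t:main}.

\subsection{Proof of Theorem \ref{t:min}}

Let $(\Omega,u)$ be the solution just constructed, so that $u=u_\Omega$.

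\begin{proposition}\label{p:cal}
Every bounded open set $\omega$ satisfies $J(\omega)\ge J(\Omega)$. If equality holds, then $\omega$ and $\Omega$ differ by a null set and $u_\omega=u$.
\end{proposition}

\begin{proof}
Let $\nu$ be the outer normal and $\kappa>0$ the curvature of $\partial\Omega$. By convexity, the map $(z,t)\mapsto z+t\nu(z)$, for $z\in\partial\Omega$ and $t>0$, parametrizes $\R^2\setminus\overline\Omega$, with Jacobian $j=1+t\kappa>1$. For $v\in C_c^\infty(\R^2)$, Green's formula followed by integration along the normal rays gives
\[
a\int_Cv=\int_\Omega\nabla u\cdot\nabla v+k\int_{\partial\Omega}v
\le\int_\Omega\nabla u\cdot\nabla v+k\int_{\R^2\setminus\Omega}\frac{|\nabla v|}{j}.
\]
By density this holds for $v=u_\omega$, whose gradient vanishes almost everywhere outside $\omega$. Insert it in $J(\omega)$ and subtract $J(\Omega)=\int_\Omega(k^2-|\nabla u|^2)$. Using $|\nabla v|^2-2k|\nabla v|/j\ge-k^2/j^2$ on $\omega\setminus\Omega$, we obtain
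\[
J(\omega)-J(\Omega)\ge\int_{\omega\cap\Omega}|\nabla v-\nabla u|^2
+\int_{\Omega\setminus\omega}\bigl(|\nabla u|^2-k^2\bigr)
+k^2\int_{\omega\setminus\Omega}\Bigl(1-\frac1{j^2}\Bigr).
\]
The last two integrands are positive almost everywhere, and both assertions follow.
\end{proof}

We next check that $\Omega\in\mathcal O_C$. Properties (N1), (N2) and (N4) follow from Proposition \ref{p:F}(a). Property (N3) is a case of Shahgholian's theorem \cite{sh}, but it also has a quick direct proof. Let $m$ be either of the harmonic functions $\Im\bigl(w(1\pm F(w))\bigr)$ on $D^+$. It vanishes on the real axis, is positive on $L_+$, and has nonnegative lower limit at both ends by (iii). On $S$, with $r=|w|$, we have
\[
k\,\partial_rm=m\pm\Im(w^2G)=m.
\]
If $m$ took a negative value, it would attain a negative minimum on $S^+$. There $\partial_rm\ge0$, a contradiction. Hence $|\Im(wF(w))|\le\Im w$ on $S^+$. By \eqref{hod}, the inner normal at $F(w)$ has direction $\bar w$, so it meets the real axis at
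\[
\frac{\Im(wF(w))}{\Im w}\in[-1,1].
\]
The lower half of $\partial\Omega$ follows by symmetry, and the normals at $\pm\ell$ run along the axis. This proves (N3).

Finally, let $\omega$ be any minimizer in $\mathcal O_C$. By Proposition \ref{p:cal}, $u_\omega=u$ and $\omega$ differs from $\Omega$ by a null set. Since $\omega$ is open and $\Omega$ is convex, $\omega\subset\Omega$, and the null set $E=\Omega\setminus\omega$ equals $\Omega\cap\partial\omega$. It contains no Lipschitz arc, since $u\in H^1_0(\omega)$ would have zero trace on that arc, whereas $u>0$ in $\Omega$. So $E\subset C$ by (N2). A point of $E$ would then disconnect the vertical section of $\omega$ through it, contrary to (N4). Hence $\omega=\Omega$. \qed

\section{Final remarks}

\begin{remark}
The choice of $G$ is motivated as follows. Along the free boundary, $u$ and $|w|$ are constant, so $w\,dz$ and $dw/w$ are both imaginary. Along either side of $C$, both $dz$ and $dw$ are real. Thus the quadratic differential $dz\,dw=F'(w)\,dw^2$ should be real along all of $\partial D$. The differential $(\partial_wh\,dw)^2$ has this property because $h$ is locally constant on $\partial D$.
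\end{remark}

\begin{remark}
Lavrentiev's classical dilation argument shows that $\Omega$ is the only solution of class $C^2$. Let $(\omega,v)$ be another one. The set $\omega$ is connected, since $v$ would vanish on a component missing $C$. The function $u_t(z)=tu(z/t)$ solves the problem on $t\Omega$ with source $a\delta_{tC}$ and the same $k$. If $\Omega\not\subset\omega$, the largest $t$ with $t\Omega\subset\omega$ is less than $1$, and $v-u_t$ is positive and superharmonic in $t\Omega$. It vanishes together with its gradient at a common boundary point, contradicting Hopf's lemma. If $\omega\not\subset\Omega$, argue in the same way with $u_t-v$ in $\omega$, for the smallest $t>1$ such that $\omega\subset t\Omega$.
\end{remark}

\begin{remark}\label{r:disc}
Proposition 3.2 of \cite{ba3} asserts that, for every $a>2k$, some minimizer of $J$ on $\mathcal O_C$ strictly contains the unit disc. By Theorem \ref{t:min} and \eqref{flux}, the minimizer is convex with perimeter $2a/k$, so this is impossible when $2k<a\le\pi k$. As shown above, the two main theorems of \cite{ba3} nevertheless hold for all $a>2k$.
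\end{remark}

\end{document}
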